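# The Worst-Case Price of Insisting on a Shortest Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an undirected roadmap with $n$ vertices whose edges are collision-free independently with probability $p\le 1/2$. LazySP finds a shortest path with $O(n/p)$ edge evaluations. Can a planner that accepts *any* path do better in the worst case? With unrestricted parallel edges it cannot. We show that on every simple roadmap, $O(n/(p\ln(1/p)))$ expected evaluations suffice to find a path or certify that none exists, if other computation is free. For $p\ge C\ln n/n$, where $C$ is a constant, we also construct simple roadmaps on which a shortest path requires $\Omega(n/p)$ evaluations. If in addition $p\le n^{-\delta}$ for a fixed $\delta>0$, both bounds are tight, so insisting on a shortest path raises the worst-case cost by a factor of $\Theta(\ln n)$.

## I. Introduction

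A sampling-based motion planner represents the motions of a robot by a graph $G$, called a *roadmap*, and searches it for a collision-free path from a source $s$ to a target $t$ [11]. Evaluating an edge for collisions is expensive, so a natural measure of a planner's cost is the number of edges it evaluates, or *queries*. The LazySP algorithms of Dellin and Srinivasa [6] economize by querying only along the shortest path not yet ruled out.

Haghtalab, Mackenzie, Procaccia, Salzman and Srinivasa [9] analyze these algorithms when each edge is collision-free independently with probability $p$. They prove that LazySP with the forward edge selector makes $O(n/p)$ queries on an $n$-vertex roadmap. They also give an $\Omega(n/p)$ lower bound, using a chain whose links are large bundles of parallel edges. They leave the case of simple graphs open, noting a lower bound of $\Omega(n/\ln n)$ for constant $p$.

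All paths in that chain have the same length, and the lower bound applies equally to a planner that is content with any path. This suggests that, in the worst case, optimality comes for free with feasibility. We ask whether that is an artifact of the parallel edges:

> *On a simple roadmap, how many queries can a planner save by giving up on the length of its path?*

In Section III we show that shortest paths need $\Omega(n/p)$ queries on simple unweighted graphs, whenever $p\ge C\ln n/n$ and $p$ is bounded away from $1$. This settles the open case of [9] in that range. The bound holds even for an algorithm that knows all the answers and only has to certify its output. For sufficiently small $p$, it also holds for any fixed approximation factor.

Section IV contains our main result. On every simple graph and for every $p\le1/2$, feasibility can be decided, with a certificate, in $O(n/(p\ln(1/p)))$ expected queries. The algorithm knows $G$ and $p$, and we do not bound its running time. We prove a lower bound that matches when $p$ is polynomially small. For $C\ln n/n\le p\le n^{-\delta}$ with $\delta>0$ fixed, the worst-case expected costs are therefore as follows.

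| | Shortest path | Any path |
|---|---|---|
| Multigraphs [9] | $\Theta(n/p)$ | $\Theta(n/p)$ |
| Simple graphs | $\Theta(n/p)$ | $\Theta(n/(p\ln n))$ |

The closest earlier work on finding an arbitrary path treats particular graphs. Angel, Benjamini, Ofek and Wieder [3] study meshes, hypercubes and complete graphs. On the complete graph with $p=c/n$ and $c>1$, they show that searching from both ends reduces the cost from order $n^2$ to order $n^{3/2}$. Our lower bound rules out such a polynomial saving for general simple graphs when $p\ge C\ln n/n$. Guo et al. [8] compute optimal policies for given instances of the feasibility problem, and Ferber et al. [7] study the cost of finding long paths in random graphs. We know of no earlier bound for all simple graphs that improves on both $O(n/p)$ and querying every edge.

Several of our tools come from percolation theory.

- Holding back a small random share of the edges is a form of sprinkling [2].
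- The inverse of the largest adjacency eigenvalue is known to be the percolation threshold of dense graphs [4]. See [5] for recent work on thresholds in general finite graphs.
- Claim 3 uses a ghost field, as in [1].
- Claim 8 is an elementary approximate version of the type of gluing inequality proposed by Kozma and Nitzan [12].

Cutting at a well-chosen level of a potential is familiar from graph partitioning [13]. We prove all the versions we need.

## II. The Model

We use the probabilistic model of [9]. The input is an undirected loopless multigraph $G=(V,E)$ with $n$ vertices. Its *multiplicity* is the largest number of edges between two vertices, so a simple graph has multiplicity at most $1$. Each edge is *live* with probability $p$, independently, and *dead* otherwise. The live edges form the graph $G'$. The length of a path is its number of edges.

An algorithm knows $G$ and $p$, may toss coins, and learns the state of an edge by querying it. Let $Q_y$ and $Q_n$ be the sets of edges found live and dead. The algorithm's cost is $|Q_y|+|Q_n|$. A *correct* algorithm must certify its output for every $G'$, in the following sense.

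- In the *shortest-path problem with stretch $k$*, it returns an $s$–$t$ path in $Q_y$ whose length is at most $k$ times the $s$–$t$ distance in $(V,E\setminus Q_n)$, or stops when that graph has no $s$–$t$ path. The problem of [9] is the case $k=1$.
- In the *feasibility problem*, it is given a set of *terminals*, by default $\{s,t\}$. It may stop when every two terminals are either connected in $(V,Q_y)$ or disconnected in $(V,E\setminus Q_n)$.

Given the history of an execution, the unqueried edges are still live independently with probability $p$. Summing over the queries gives
$$\mathbb E[\mathrm{cost}]=\mathbb E|Q_y|/p. \tag{1}$$
Hence an algorithm that keeps $Q_y$ acyclic has expected cost less than $n/p$. This is the principle behind the upper bound of [9].

Besides standard tail bounds, we use Harris's inequality [10]: for independent bits, the probability of an intersection of increasing events is at least the product of their probabilities. The same holds for decreasing events.

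## III. The Shortest-Path Problem

Our hard instance is a reliable but slow corridor, overlaid with unreliable shortcuts. There are too few live shortcuts to sustain fast progress. To certify this, however, an algorithm must eliminate a constant fraction of all the shortcuts, because the corridor lets a path recover from occasional losses.

**Theorem 1.** *Let either $k=1$ and $p_0\in(0,1)$, or let $k\ge2$ be an integer and $p_0=500^{-8k}$. There are constants $c,C>0$, depending only on $k$ and $p_0$, with the following property. For all large $n$ and all $p\in[C\ln n/n,\,p_0]$, there is a simple $n$-vertex graph on which, with probability at least $0.9$, every correct algorithm with stretch $k$ makes at least $cn/p$ queries, even if it knows $G'$.*

*Proof.* Let $L=\lceil C_1\ln n\rceil$ and $\Lambda=\ell L$, where the constant $C_1\ge2$ and the constant integer $\ell$ are chosen below. Take layers $V_{-L},\dots,V_{\Lambda+L}$ of $m=\lfloor n/(\Lambda+2L+1)\rfloor$ vertices each, leaving any other vertices isolated. Place $s$ in the first layer and $t$ in the last. We call $V_0,\dots,V_\Lambda$ the *middle*. We take $C$ large enough that $pm\ge100$.

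To *join two layers at random*, put each of the $m^2$ possible edges between them in $G$ with probability $100/(pm)$, independently. Each then belongs to $G'$ with probability $100/m$. For now, probabilities are over both $G$ and $G'$.

**Claim 1.** *Suppose that consecutive layers are joined at random from $V_{-L}$ to $V_0$, from $V_\Lambda$ to $V_{\Lambda+L}$, and possibly in the middle. With probability at least $0.97$:*

*(a) for any two layers joined at random, every set of at least $m/4$ vertices in one has more than $3m/4$ neighbors in the other in $G'$;*

*(b) live paths of length $L$ join $s$ to more than $3m/4$ vertices of $V_0$, and $t$ to more than $3m/4$ vertices of $V_\Lambda$.*

*Proof.* If (a) fails, two sets of size at least $m/4$ in joined layers have no live edge between them. This has probability at most $n4^me^{-100m/16}=o(1)$.

For (b), explore from $s$ one layer at a time. If $x<m/4$ vertices are reached in a layer, the number reached in the next is binomial with mean
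$$\nu\ge m(1-e^{-100x/m})\ge\max\{3.9x,\ 0.6\min(100x,m)\}.$$
By the Chernoff bound, it is less than $2x$ with probability at most $e^{-\nu/10}\le e^{-6x}+e^{-0.06m}$. So the number doubles until it is at least $m/4$, except with probability at most $\sum_{i\ge0}e^{-6\cdot2^i}+Le^{-0.06m}<0.01$. This takes fewer than $L$ steps, after which (a) applies. The same argument works for $t$. $\square$

Now join all consecutive layers at random. For $i=1,\dots,L$, also place a fixed simple $d$-regular bipartite graph of *shortcuts* between $V_{(i-1)\ell}$ and $V_{i\ell}$, where $d=\lfloor p_0/p\rfloor$. We will have $\ell\ge2$, so $G$ is simple.

We choose $\ell$ and constants $z,\kappa>1$ such that
$$\Gamma^\kappa<z\quad\text{and}\quad 2+\kappa>3k,\qquad\text{where }\Gamma=p_0z+201z^{1/\ell}.$$
If $k=1$, take $\ell=2$, then $z$ so large that $\Gamma<z$, and then $\kappa$ close to $1$. If $k\ge2$, take $\ell=8k$, $z=500^\ell$ and $\kappa=4k$, and note that $\Gamma<500^2$.

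We first bound the true distance from below. Give a step from $V_i$ to $V_j$ the weight $z^{(j-i)/\ell}$. The expected total weight of the live steps out of any vertex is at most $\Gamma$. Along a path from $V_0$ to $V_\Lambda$ the weights multiply to $z^L$. So the expected number of live paths that cross the middle in at most $\kappa L$ steps is at most $m\kappa L(\Gamma^\kappa/z)^L$, which is $o(1)$ if $C_1$ is large.

By averaging, we can fix $G$ so that, with probability at least $0.9$, both (a) and (b) hold and the $s$–$t$ distance in $G'$ exceeds $(2+\kappa)L$. Consider such a $G'$, and choose a constant $\eta>0$ with $k(3+4\eta\ell)\le2+\kappa$.

Suppose that an algorithm stops with $|Q_n|\le\eta dmL$. Let $\eta_i$ be the fraction of the $i$th group of shortcuts that lies in $Q_n$, so $\sum_i\eta_i\le\eta L$. We construct sets $U_i\subseteq V_{i\ell}$ of size at least $m/2$, starting with the set $U_0$ that (b) gives for $s$.

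By regularity, the shortcuts outside $Q_n$ lead from $U_{i-1}$ to at least $|U_{i-1}|-\eta_im$ vertices of $V_{i\ell}$. If they lead to at least $m/2$ vertices, let these form $U_i$. Otherwise take a *slow step*: apply (a) $\ell$ times to obtain a set $U_i$ of more than $3m/4$ vertices, each within $\ell$ live edges of $U_{i-1}$.

A slow step occurs only when the fractions $\eta_i$ accumulated since the previous one, or since the start, exceed $1/4$. So there are at most $4\eta L$ slow steps. Moreover, $U_L$ meets the set that (b) gives for $t$. The $s$–$t$ distance in $(V,E\setminus Q_n)$ is therefore at most $(3+4\eta\ell)L$. No live path is within a factor $k$ of this, contradicting correctness. Hence $|Q_n|>\eta dmL=\Omega(n/p)$. $\blacksquare$

## IV. The Feasibility Problem

By (1), beating $n/p$ means verifying only a small fraction of the edges of a spanning tree. Most vertices must therefore be placed on the correct side of a cut without being connected to anything.

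We do this in two ways. First, a vertex with many unqueried edges into one verified tree can be provisionally assigned to that tree. If another tree reaches the vertex, we test those edges and have a fair chance of merging the two trees. When there are few trees, such conflicts are rare. If there are few parallel edges, a small forest can supply these assignments to so many vertices that the rest of $G'$ consists mostly of small components.

Second, we rank the remaining vertices by their probability of being connected to the forest. This probability seldom changes by a large factor within a live component. So if we cut at a threshold chosen at random on a logarithmic scale, few vertices lie in components that cross the cut.

### A. The Algorithm

Let $G$ have multiplicity at most $\mu$, where $\mu\ge1$. Put $\beta=\mu p$, and assume for now that $\beta$ is below a sufficiently small absolute constant. Define
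$$\epsilon=\beta^{1/200},\qquad q=(1-\epsilon)p,\qquad T=\lceil\epsilon^{-92}\rceil,\qquad K=\epsilon^{-6},\qquad \gamma=\epsilon^{20},$$
$$R=\lceil\epsilon^2/p\rceil,\qquad r=\lceil\epsilon^4/(10p)\rceil,\qquad \alpha=1-(1-p)^r=\Theta(\epsilon^4).$$
Let $\lambda(H)$ be the largest eigenvalue of the adjacency matrix of $H$, whose entries count parallel edges. It is $0$ if $H$ is empty.

The algorithm maintains a forest $(W,Q_y)$, initially empty, whose components we call *trees*. Whenever an edge is found live, its ends are put in $W$. No edge within a tree is ever queried. Probabilities used by the algorithm are conditioned on its history.

**Phase 1: planting.** Some edges will be *skipped*, which leaves them unqueried. Let $N_0$ be the set of vertices outside $W$ that have fewer than $2R$ skipped edges. While $q\lambda(G[N_0])\ge1$, grow a tree as follows.

1. Fix $H=G[N_0]$ and a nonnegative eigenvector $f$ for $\lambda(H)$ with largest entry $1$. Create a new tree consisting of one vertex at which $f=1$.
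2. Call an edge of $H$ *pending* if it has exactly one end in this tree and has not been examined. Examine pending edges one at a time, skipping each with probability $\epsilon$ and querying it otherwise.
3. Stop when the tree has $T$ edges or no edge is pending.

From now on, $N_0$ denotes the final value of this set, and $S_0$ the set of the other vertices outside $W$ at that time. No edge within $N_0\cup S_0$ has been queried. A tree is *primary* if it contains a tree grown in this phase.

**Phase 2: anchoring.**

(a) For each $x\in S_0$, query up to $R$ of its skipped edges, stopping at the first live one.

(b) Let $S$ be the set of vertices outside $W$ that have at least $2r$ unqueried edges to $W$, and select $2r$ such edges for each. Let $N$ consist of the other vertices outside $W$. Since $R\ge2r$, we have $N\subseteq N_0$. From now on, a vertex leaves $S$ or $N$ exactly when it enters $W$.

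(c) Consider each $x\in S$ in turn. If $r$ of its selected edges lead to a single tree, call these $r$ edges the *anchors* of $x$. The tree containing their other ends, as it grows and merges, is the *home* of $x$. Otherwise, create the new tree $\{x\}$, and query each selected edge of $x$ whose ends are in different trees when its turn comes.

(d) Create a new one-vertex tree for each terminal outside $W$. Then run the following procedure.

**Procedure Close.** An unqueried edge $uw$ with $u\in W$ is *eligible* unless $w$ is in the tree of $u$, or $w\in S$ and its home is the tree of $u$. Query eligible edges one at a time until none remains. Choose an edge with an end in $S$ only when no other edge is eligible.

All homes are primary, and the anchors of a vertex remain unqueried as long as it is in $S$. After Close, the following holds:

$$\text{if } uw \text{ is live and } u\in W,\text{ then the tree of } u \text{ contains } w \text{ or is the home of } w\in S. \tag{2}$$

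For $v\in N$, the *cluster* $C(v)$ is the component of $v$ in $G'[N]$. A vertex $v\notin W$ *reaches* a tree $A$ if there is a live path from $v$ to some $x\in S$, with all its other vertices in $N$, such that $x$ has home $A$ and a live anchor. This is an increasing event. An unqueried edge $uv$ with both ends outside $W$ is *promising* if, with probability at least $\gamma^2/16$, there are distinct trees $A,B$ such that $u$ reaches $A$ and $v$ reaches $B$.

**Phase 3: linking.** Apply the following rules for as long as possible, running Close after each application.

(a) If some $v\in N$ has $\mathbb E|C(v)|>K$, create the new tree $\{v\}$.

(b) If some edge $uv$ is promising, query it. If it is live, this creates the new tree $\{u,v\}$.

Each application moves a vertex into $W$ or queries a new edge, so the phase ends. Let $W^*,S^*,N^*$ be the sets at that time, and let $a_v$ be the probability, at that time, that $v\notin W^*$ reaches some tree. For $v\in S^*$ we have $a_v=\alpha$.

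**Phase 4: cutting.** Choose $\theta\in[\gamma,\epsilon^{10}]$ with $\ln\theta$ uniformly distributed. Call $v\notin W^*$ *low* if $a_v<\theta$, and *high* otherwise. Since $\theta\le\alpha/2$, every vertex of $S^*$ is high. Go through the unqueried edges between low and high vertices, querying each unless its ends are already in one tree. Then run Close.

Report two terminals as connected exactly when they are in the same tree.

### B. Query Complexity Bounds

The analysis allows many terminals and some parallel edges. The bound stated in the introduction is the case of two terminals and $\mu=1$.

**Theorem 2.** *Let $G$ have $n$ vertices and multiplicity at most $\mu$, where $\mu\ge1$ and $\mu p\le1/2$. For any set of at most $2+pn$ terminals, there is a correct feasibility algorithm with expected cost*
$$O\!\left(\frac{n}{p\ln(1/(\mu p))}\right).$$
*The implied constant is absolute.*

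*Proof.* If $\beta$ exceeds the small constant assumed above, it suffices to find a spanning forest of $G'$, at expected cost less than $n/p$. If $n<\epsilon^{-6}$, query all the edges, of which there are at most $\mu n^2\le\epsilon n/p$. Otherwise there are at most $3\epsilon^6n$ terminals, and we run the algorithm of Section IV-A.

Since $|Q_y|\le|W|$, by (1) it is enough to prove correctness and to show that, at the end,
$$\mathbb E|W|=O\big(n/\ln(1/\epsilon)\big). \tag{3}$$

We begin by showing that Phase 1 builds a small forest with very few trees. Let $Z_1$ be the number of trees it grows.

**Claim 2.** *We have $\mathbb E Z_1\le2\epsilon^{46}n$. At the end of step 2(a), $\mathbb E|W|=O(\epsilon n)$.*

*Proof.* Consider one tree, conditioned on the history before its creation, and let $y$ be its expected final number of edges. Let $w_i$ be the outer end of the $i$th examined edge. Let $\xi_i$ indicate that this edge is queried and found live, which has probability $q$. The martingale
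$$X=1+\sum_i(\xi_i-q)f(w_i)$$
satisfies $\mathbb EX=1$ and $\mathbb EX^2\le1+y$ when growth stops.

Let $\Phi$ be the sum of $qf(w)$ over the pending edges, where $w$ is the outer end. Initially $\Phi=q\lambda(H)\ge1$. The $i$th examination removes $qf(w_i)$ from $\Phi$. If $\xi_i=1$, then at most $\mu T$ other edges into $w_i$ cease to be pending, and all but at most $\mu T$ edges of $H$ at $w_i$ become pending. These changes add at least
$$q\lambda(H)f(w_i)-2q\mu T\ge f(w_i)-2\beta T.$$
Thus $\Phi\ge X-2\beta T^2\ge X-1/2$ throughout.

If the tree stops with fewer than $T$ edges, then $\Phi=0$, so $X\le1/2$. It attains $T$ edges with probability at most $y/T$. By the Cauchy–Schwarz inequality,
$$1=\mathbb EX\le\tfrac12+\sqrt{(1+y)y/T}.$$
Its expected number of vertices, $1+y$, is therefore at least $\sqrt T/2$. The trees are disjoint, so $\mathbb EZ_1\le2n/\sqrt T\le2\epsilon^{46}n$.

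Next, charge each skipped edge to its outer end. A vertex is charged only during growths at whose start it has fewer than $2R$ skipped edges, and at most $\mu T\le R$ times in each. So at most $3Rn$ edges are skipped. An examination yields a skip with probability $\epsilon$ and a live answer with probability $q$. The expected number of live answers is thus at most $3Rnq/\epsilon=O(\epsilon n)$. Finally, step 2(a) adds at most $Rpn=O(\epsilon^2n)$ vertices in expectation. $\square$

The stopping rule of Phase 1 leaves few vertices in large components. Let $C_0(v)$ be the component of $v$ in $G'[N_0]$.

**Claim 3.** *Conditioned on the history of Phase 1, for every $x\ge1$,*
$$\sum_{v\in N_0}\Pr[|C_0(v)|\ge x]\le10n(\epsilon+x^{-1/2}).$$

*Proof.* Mark each vertex independently with probability $1-e^{-1/x}$, and let $g_v$ be the probability that $C_0(v)$ contains a mark. Consider an edge $uv$ of $G[N_0]$. The event that it is live and that $u$ is connected to a mark in $G'[N_0\setminus\{v\}]$ is increasing, and has probability at most $pg_u$. Harris's inequality gives
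$$1-g_v\ge e^{-1/x}\prod_{uv}(1-pg_u),$$
where the product is over the edges of $G[N_0]$ at $v$. Taking logarithms,
$$g_v+\frac{g_v^2}{2}\le\frac1x+\frac{p}{1-p}\sum_{uv}g_u.$$
Multiply by $g_v$ and sum over $v$. Since $\frac p{1-p}\lambda(G[N_0])\le(1-\epsilon)^{-2}\le1+3\epsilon$, we obtain
$$\frac12\sum_v g_v^3\le\frac1x\sum_vg_v+3\epsilon\sum_vg_v^2.$$
Let $\sigma=(\frac1n\sum_vg_v^3)^{1/3}$. Hölder's inequality gives $\sum g_v\le n\sigma$ and $\sum g_v^2\le n\sigma^2$. Hence $\sigma^2/2\le1/x+3\epsilon\sigma$, and so $\sigma\le6\epsilon+\sqrt{2/x}$. The claim follows because $g_v\ge(1-1/e)\Pr[|C_0(v)|\ge x]$. $\square$

We also need to know that few of these components can be entered from outside. Call a vertex *exposed* if it is placed in $N$ in step 2(b) and has a live edge to $V\setminus N_0$.

**Claim 4.** *The expected number of exposed vertices is $O(\epsilon^2n)$.*

*Proof.* Condition on Phase 1 and fix $w\in N_0$.

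Suppose that $w$ has fewer than $R$ edges to $S_0$. If it is placed in $N$, then at that time it has fewer than $R+2r$ unqueried edges to $V\setminus N_0$, and all its queried edges are dead. So it is exposed with probability at most $(R+2r)p=O(\epsilon^2)$.

Suppose instead that $w$ has at least $R$ edges to $S_0$. In step 2(a), the vertices of $S_0$ enter $W$ independently, each with probability at least $\epsilon^2/2$. The number of edges from $w$ to those that enter is a sum of independent variables in $[0,\mu]$, with mean $\nu\ge\epsilon^4/(2p)\ge4r$. These edges are unqueried, so $w$ is placed in $N$ only if their number is below $\nu/2$. By Chebyshev's inequality, this has probability at most $4\mu/\nu\le8\beta/\epsilon^4\le\epsilon^2$. $\square$

We now show that the provisional assignments form a certificate.

**Claim 5.** *The algorithm is correct.*

*Proof.* Consider the end of Phase 3, and fix an order on the trees. For a high vertex $v$, let $\pi_v$ be the distribution of the first tree in this order that $v$ reaches, given that it reaches one. The *label* of $v$ is a most likely tree under $\pi_v$. The label of a vertex of $S^*$ is its home.

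Suppose that an unqueried edge joins high vertices $u,v$ with different labels. Then independent samples from $\pi_u$ and $\pi_v$ differ with probability at least $1/4$. This is clear if both labels have probability above $1/2$; otherwise the samples agree with probability at most $1/2$.

By averaging over random partitions of the trees, there is a partition into classes $\mathcal A,\mathcal B$ with $\pi_u(\mathcal A)\pi_v(\mathcal B)\ge1/16$. By Harris's inequality, the probability that $u$ reaches a tree in $\mathcal A$ and $v$ reaches a tree in $\mathcal B$ is at least $a_ua_v/16\ge\gamma^2/16$. So the edge is promising, which is impossible at the end of Phase 3. High vertices joined by an unqueried edge therefore have the same label.

When the algorithm ends, color each vertex of $W$ by its tree. Color each high vertex outside $W$ by the tree that now contains its label. Give all low vertices outside $W$ one additional color. Every edge outside $Q_n$ has ends of the same color:

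- An edge in $Q_y$ lies within a tree.
- An unqueried edge with an end in $W$ is ineligible. Its other end is in the same tree, or is in $S$ and has that tree as its home.
- An unqueried edge with no end in $W$ joins two low vertices, or two high vertices with the same label.

All terminals are in $W$. Those in one tree are connected in $(V,Q_y)$, and those in different trees are disconnected in $(V,E\setminus Q_n)$. $\square$

It remains to count the vertices that enter $W$ from $S$ and from $N$. Call a cluster of $G'[N^*]$ *split* if it contains both a low and a high vertex. Call it *attached* if it contains a low vertex and has a live edge to $S^*$. Let $Z$ be the number of trees created in Phases 1–3, plus the number of attached clusters.

**Claim 6.** *We have $\mathbb EZ=O(\epsilon^6n)$.*

*Proof.* Two primary trees can merge at most $Z_1$ times in total.

When step 2(c) creates a tree $\{x\}$, its $2r$ selected edges lead to primary trees, fewer than $r$ to each. These trees can be divided greedily into two groups that receive at least $r/2$ edges each. With probability at least $(1-(1-p)^{r/2})^2\ge\alpha^2/4$, both groups receive a live edge, and two primary trees merge. So this step creates at most $4\alpha^{-2}\,\mathbb EZ_1$ trees in expectation.

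Step 2(d) creates at most $3\epsilon^6n$ trees. By (2), an application of rule 3(a) moves all of $C(v)$ into $W$, which is more than $K$ vertices in conditional expectation. So this rule creates at most $n/K$ trees in expectation.

Suppose that rule 3(b) finds $uv$ live. The event in the definition of a promising edge is increasing, so it still has probability at least $\gamma^2/16$. If $u$ reaches $A$, then applying (2) along the path and the live anchor shows that, after Close, the tree of $u$ contains $A$. The same holds for $v$ and $B$. On this event, two primary trees merge. So this rule creates at most $16\gamma^{-2}\,\mathbb EZ_1$ trees in expectation.

Finally, the anchors are independent of the edges outside $W^*$. A low vertex $v$ therefore satisfies
$$\Pr[C(v)\text{ has a live edge to }S^*]\le a_v/\alpha\le\epsilon^{10}/\alpha=O(\epsilon^6). \tag{4}$$
Summing over $v$ bounds the expected number of attached clusters. Claim 2 bounds each of the terms involving $Z_1$ by $O(\epsilon^6n)$. $\square$

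**Claim 7.** *In expectation, $O(\epsilon^2n)$ vertices move from $S$ to $W$, and $O(\sqrt\epsilon\,n)$ vertices outside split clusters move from $N$ to $W$.*

*Proof.* At most $2Z$ vertices leave $S$ through the creation of trees in Phases 2 and 3. If a low vertex has $j$ unqueried edges to $S^*$, then (4) gives $1-(1-p)^j=O(\epsilon^6)$, and hence $pj=O(\epsilon^6)$. So the low–high queries of Phase 4 move $O(\epsilon^6n)$ vertices out of $S$ in expectation.

For the moves made by Close, put a token on one vertex of each tree created in Phases 1–3, at its creation, and on one vertex of each attached cluster. There are $Z$ tokens. Suppose that Close adds $x\in S$ to a tree $A$. Then $A$ is not the home of $x$. The home is primary, so it contains a token.

We check that $A$ also contains a token. This is clear before Phase 4, and also if $A$ meets $W^*$. Otherwise $A\subseteq N^*\cup S^*$, and $A$ contains the low end $v$ of a live low–high edge. By the priority rule in Close, every live edge leaving $A$ ends in $S$, so $C(v)\subseteq A$. As $A\cup\{x\}$ is connected in $G'$, the cluster $C(v)$ has a live edge to $S^*$. It is therefore attached, and contains a token.

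Given the history at the time of the move, $x$ has a live anchor with probability $\alpha$. If it does, $A$ merges with the home of $x$ before Close halts or next queries an edge into $S$. Two trees containing tokens can merge at most $Z$ times. The expected number of these moves is thus at most $\mathbb EZ/\alpha=O(\epsilon^2n)$. This proves the first assertion.

For the second, let $D$ consist of:

- the exposed vertices;
- the vertices that move from $S$ to $W$;
- the initial vertices of the trees created in Phases 2 and 3;
- one vertex of each attached cluster.

By the first assertion and Claims 4 and 6, $\mathbb E|D|=O(\epsilon^2n)$. We show by induction on time that if $v$ moves from $N$ to $W$, then $v$ lies in a split cluster or $C_0(v)$ meets $D$.

If $v$ moves through the creation of a tree in Phase 2 or 3, then $v\in D$. If it moves through a low–high query, its cluster is split or attached. Otherwise Close adds it by a live edge from some $u\in W$, and there are three cases.

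- If $u\notin N_0$, then $v$ is exposed.
- If $u\in N_0$ came from $S$, then $u\in D\cap C_0(v)$.
- If $u$ came from $N$, apply the induction hypothesis to $u$. We have $C_0(u)=C_0(v)$. If $u$ lies in a split cluster, then both vertices moved in Phase 4, so $v$ lies in that cluster too.

The components of $G'[N_0]$ that meet $D$ and have fewer than $1/\epsilon$ vertices contain at most $|D|/\epsilon$ vertices in total. By Claim 3, the components with at least $1/\epsilon$ vertices contain $O(\sqrt\epsilon\,n)$ vertices in expectation. $\square$

Only the split clusters remain, and they give the main term. Condition on the history at the end of Phase 3, so that $\mathbb E|C(v)|\le K$ for all $v\in N^*$. For such $v$, define
$$b_v=\ln\max\{a_v,\gamma\},\qquad h_v=\max_{u\in C(v)}b_u-b_v.$$

**Claim 8.** *For all $v\in N^*$ and $z>0$, we have $\Pr[h_v\ge z]\le2e^{-z}$.*

*Proof.* Put $y=e^{b_v+z}$, which exceeds both $a_v$ and $\gamma$. The event $h_v\ge z$ says that $C(v)$ contains a vertex $u$ with $a_u\ge y$. Explore $C(v)$ one edge at a time until the first such vertex $u$ is discovered, if there is one. Let $Y\subseteq C(v)$ be the set of vertices discovered before $u$. Every revealed edge has an end in $Y$.

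For fixed $u$ and $Y$, the event that $u$ reaches a tree by a path avoiding $Y$ is independent of the edges that touch $Y$. Its probability is at least $a_u-\Pr[C(u)\cap Y\ne\emptyset]$, where the last probability is not conditioned on the exploration. For $C(u)$ to meet $Y$, the component of $u$ in $G'[N^*\setminus Y]$ must have a live edge to $Y$. That component has expected size at most $K$, so this has probability at most $K|Y|\mu p=\beta K|Y|$.

If the vertex $u$ we discover reaches a tree, then so does $v$. Averaging over the exploration and using $\mathbb E|C(v)|\le K$,
$$a_v\ge y\Pr[h_v\ge z]-\beta K^2.$$
Since $\beta K^2\le\gamma$, we get $\Pr[h_v\ge z]\le(a_v+\gamma)/y\le2e^{-z}$. $\square$

Integrating this tail bound gives $\mathbb E e^{h_v/2}\le3$.

The variable $\ln\theta$ is uniform on an interval of length $J=10\ln(1/\epsilon)$, and is independent of $G'$. So a cluster $C$ is split with probability at most $h_v/J$, where $v$ minimizes $b_v$ over $C$. Applying $\ln x\le x$ to $x=e^{h_v/2}/|C|$ gives
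$$|C|\,h_v\le2|C|\ln|C|+2e^{h_v/2}.$$
Sum over the clusters and remove the conditioning. The expected number of vertices in split clusters is at most
$$\frac2J\,\mathbb E\sum_{v\in N^*}\left(\ln|C(v)|+e^{h_v/2}\right). \tag{5}$$

Now $\ln|C(v)|\le\ln\min\{|C_0(v)|,K\}+|C(v)|/K$. By Claim 3 and the stopping rule of Phase 3,
$$\mathbb E\sum_{v\in N^*}\ln|C(v)|\le\int_1^K10n\,(\epsilon+x^{-1/2})\,\frac{dx}x+n=O(n).$$
Thus (5) is $O(n/J)$. Together with Claims 2 and 7, this gives $\mathbb E|W|=O(\sqrt\epsilon\,n+n/J)$, which proves (3). $\blacksquare$

For a lower bound, we remove the slow corridor from the middle of the construction in Section III. What remains is a barrier of logarithmic thickness in which every cut is large. The resulting bound extends the $\Omega(n/\ln n)$ bound mentioned in [9].

**Theorem 3.** *There are constants $c,C>0$ such that, for all large $n$ and all $p\in[C\ln n/n,\,1/2]$, some simple $n$-vertex graph with two terminals has the following property. With probability at least $0.9$, every correct feasibility algorithm makes at least $cn/(p\ln n)$ queries, even if it knows $G'$.*

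*Proof.* Use the layers from the proof of Theorem 1, with $\Lambda=L=\lceil2\ln n\rceil$. Join consecutive layers at random from $V_{-L}$ to $V_0$ and from $V_L$ to $V_{2L}$. In the middle, join consecutive layers by fixed simple $d$-regular bipartite graphs, where $d=\max\{1,\lfloor1/(4p)\rfloor\}$. Then $d\ge1/(8p)$ and $(2d-1)p\le1/2$.

A live crossing of the middle begins with a live path of $L$ edges from $V_0$ within the middle. The expected number of such paths is at most $m((2d-1)p)^L\le m2^{-L}=o(1)$. We can therefore fix $G$ so that, with probability at least $0.9$, Claim 1(b) holds and $s$ is disconnected from $t$ in $G'$.

At each vertex of $V_1,\dots,V_{L-1}$, pair the $d$ edges to the previous layer with the $d$ edges to the next. This decomposes the middle into $dm$ edge-disjoint paths, with $d$ starting at each vertex of $V_0$ and $d$ ending at each vertex of $V_L$. By Claim 1(b), at least $dm/2$ of them have their first vertex connected to $s$ and their last vertex connected to $t$ in $G'$. To separate $s$ from $t$, the set $Q_n$ must contain an edge of each. Finally, $dm/2=\Omega(n/(p\ln n))$. $\blacksquare$

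**Corollary 4.** *Consider the optimal expected cost, in the worst case over simple $n$-vertex graphs and their terminals.*

*(a) Fix $\delta>0$, and let $C$ be a sufficiently large absolute constant. For two terminals and $C\ln n/n\le p\le n^{-\delta}$, this cost is $\Theta(n/p)$ for shortest paths and $\Theta(n/(p\ln n))$ for feasibility.*

*(b) For all sufficiently small $p$ and all $n\ge2p^{-2}$, the cost of feasibility with at most $pn$ terminals is $\Theta(n/(p\ln(1/p)))$.*

*Proof.* For (a), combine Theorems 1–3 with [9, Theorem 3]. The latter says that, with probability at least $1-\zeta$, LazySP with a connective edge selector (such as the forward selector) makes $O((n+\ln(1/\zeta))/p)$ queries. Its expected cost is therefore $O(n/p)$.

For (b), Theorem 2 gives the upper bound. For the lower bound, let $n_0=\lceil p^{-2}\rceil$. Take $\lfloor n/n_0\rfloor$ disjoint copies of the $n_0$-vertex graph of Theorem 3, and pad with isolated vertices. There are at most $2p^2n\le pn$ terminals, and each copy requires $\Omega(n_0/(p\ln(1/p)))$ expected queries. $\blacksquare$

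## V. Discussion

**What the results say about LazySP.** Theorem 1 strengthens the case for laziness made in [9]. In its range of $p$, LazySP with the forward selector is worst-case optimal on simple graphs, even against a planner that predicts every collision perfectly. For small enough $p$, a fixed stretch saves only a constant factor in the worst case. Dropping the length requirement altogether saves a factor that is unbounded as $p\to0$. Our constant in Theorem 1 decays exponentially in the stretch $k$, and we do not know the true dependence.

**Parallel edges.** Theorem 2 gives a cost of $o(n/p)$ whenever the multiplicity is $o(1/p)$. An $\Omega(n/p)$ lower bound for feasibility therefore requires bundles of $\Omega(1/p)$ parallel edges. This explains why the argument of [9], which applies to feasibility, has no counterpart on simple graphs when $p\to0$.

**Larger values of $p$.** For two terminals and $p=n^{-o(1)}$, our feasibility bounds differ by a factor of order $\ln n/\ln(1/p)$. In particular, we do not know whether $o(n)$ queries suffice on every simple graph when $p=1/2$. By Corollary 4(b), any improvement of Theorem 2 for small $p$ must use the fact that there are few terminals.

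**Computation.** Theorem 2 concerns queries only. Its algorithm uses exact connection probabilities, and its constants are far from practical. All the probability thresholds it uses are polynomial in $p$, so estimating these probabilities by simulation is a plausible route to a polynomial-time version. We have not analyzed such a version.
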